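# Stable strong duality for set-valued optimization problems with nonconvex perturbation mappings: A sharp condition on the ordering cone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the set-valued problem
$$(P)\quad \operatorname{WInf}\bigcup_{x\in X}\Phi(x,0_Z)$$
and its conjugate dual, whose variables are linear operators. Dinh and Long obtained stable strong duality for this pair from an upper boundedness condition and convexlike-convexity (which has to be required of all linear perturbations of $\Phi$). We weaken both assumptions without changing the dual problem.

In $k$ directions of the perturbation space, convexity is required only locally and only up to an error $\omega$. For $k\ge1$ we assume a pointed ordering cone in $\mathbb R^m$, a growth bound, and strong convexity of the values outside $n$ directions. Under a condition linking the cone to $(k,n,\omega)$, the representation of the conjugate epigraph and stable strong duality are each equivalent to calmness (Theorems 1, 2). Every cone violating this condition admits a counterexample (Theorem 3).

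For $\omega=0$ the condition is $k\le m-2$, whatever the pointed cone, and no strong convexity is needed. For $\omega(t)=t^2$ it is $n+k\le m-2$ for the Lorentz cone and $n+k\le q-1$ for the $q\times q$ positive semidefinite cone. With $n=0$, these two bounds also give the exact number of smooth nonconvex inequalities for which stable strong Lagrange duality always holds, in a class of strongly convex problems with a compact convex feasible set satisfying Slater and nondegeneracy conditions (Theorem 4).

**Keywords:** set-valued optimization, perturbation mapping, stable strong duality, calmness, nonconvex constraints, faces of convex cones.

## 1. Introduction, Notation and Basic Tools

Let $X,Y,Z$ be real locally convex Hausdorff spaces and let $K\ne Y$ be a closed convex cone in $Y$ with nonempty interior. Consider a perturbation mapping $\Phi:X\times Z\rightrightarrows Y$ such that $\Phi(x,0)\neq\emptyset$ for some $x$. Infeasibility is expressed by empty values rather than by $+\infty_Y$. Each $L\in\mathcal L(X,Y)$ defines the problems
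$$(P^L)\quad \operatorname{WInf}\bigcup_{x\in X}[\Phi(x,0)-Lx],\qquad (D^L)\quad \operatorname{WSup}\bigcup_{T\in\mathcal L(Z,Y)}[-\Phi^*(L,T)],$$
where $\Phi^*(L,T)=\operatorname{WSup}\{Lx+Tz-w: w\in\Phi(x,z),\ (x,z)\in X\times Z\}$.

*Strong duality* means that the two values coincide and that each of their points lies in $-\Phi^*(L,T)$ for some $T$. It is *stable* if it holds for all $L$.

Conjugate duality of this kind is developed in [1], [15], and a related Lagrange theory in [9]. For single-valued $K$-convex mappings, stable strong duality is proved in [3] under several regularity conditions. For set-valued mappings, Dinh and Long [4, Theorem 3] derive it from $K$-convexlike-convexity and the condition

> (CQ) There are $\hat x\in X$ and $\hat y\in Y$ with $\hat y\in\Phi(\hat x,z)+K$ for all $z$ near $0$.

The proofs in [3], [4] separate a convex set by a hyperplane. Without convexity one usually changes the dual problem, using augmented Lagrangians [12], [10] or convex processes as multipliers [6].

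Here the dual problem is kept. We add a large operator with values in the separating hyperplane to the usual rank-one multiplier. For suitable cones this linear term does the work of the quadratic penalty in [12], and we determine these cones exactly. Two earlier observations are related: matrix multipliers can improve on the convex hull relaxation in multiobjective integer programming [2], and strong bilinear coupling can compensate for nonconvexity in minimax problems [8].

Section 2 establishes the representation of the conjugate epigraph. Section 3 contains the duality theorem and its converse. Section 4 treats problems with nonconvex inequality constraints.

### Weak Infima and Weights

For $\emptyset\ne M\subset Y$ one has [3, Proposition 2.1 and Remark 2.1]
$$\operatorname{WInf}M=\begin{cases}\{-\infty_Y\},& M+\operatorname{int}K=Y,\\ \operatorname{bd}(M+\operatorname{int}K),&\text{otherwise},\end{cases}\tag{1}$$
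and $\operatorname{WSup}M=-\operatorname{WInf}(-M)$. We also use the identity $\operatorname{cl}(M+K)+\operatorname{int}K=M+\operatorname{int}K$.

Fix $e\in\operatorname{int}K$ and put
$$B=\{\lambda\in Y^*:\lambda\ge0\text{ on }K,\ \lambda(e)=1\},\qquad K_\lambda=K\cap\ker\lambda .$$
Every $\lambda\in B$ is positive on $\operatorname{int}K$. The formula $\|v\|_e=\inf\{s>0:se\pm v\in K\}$ defines a continuous seminorm, and $\|v\|_e\,e\pm v\in K$.

### Cones that Absorb a Lack of Convexity

A *modulus* is a convex function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)=o(t)$ as $t\downarrow0$. It is nondecreasing, and it either vanishes near $0$ or is positive on $(0,\infty)$. The letters $k,n$ denote nonnegative integers.

**Convention.** Whenever $k\ge1$, the space $Y$ is Euclidean of dimension $m$, with norm $\|\cdot\|$ and distance $d$, and $K$ is pointed. We then fix $\nu\in Y^*$ with $\nu(\kappa)\ge\|\kappa\|$ on $K$, and set
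$$\iota(K)=m-1-\max_{\lambda\in B}\dim K_\lambda .$$
For a subspace $N\ni e$ we write $N_\lambda=N+\operatorname{lin}K_\lambda$.

**Definition 1.** Let $k\ge1$. An injective linear map $R:\mathbb R^k\to\ker\lambda$ is a *$(\lambda,N,\omega)$-tilt* if $R(\mathbb R^k)\cap K=\{0\}$ and, for some $\delta_0>0$,
$$\omega(|u|)\le\lambda(\kappa)+d(Ru-\kappa,N_\lambda)^2\quad\text{whenever }|u|\le\delta_0,\ \kappa\in K,\ \|\kappa\|\le1.\tag{2}$$
The cone $K$ *absorbs* $(k,n,\omega)$ if a tilt exists for every $\lambda\in B$ and every subspace $N\ni e$ with $\dim N\le n+1$. By convention, every cone absorbs $(0,n,\omega)$.

**Proposition 1.** *Let $k\ge1$.*

(i) *If $\omega$ vanishes near $0$, then $K$ absorbs $(k,n,\omega)$ if and only if $k\le m-2$.*

(ii) *If $\omega>0$ on $(0,\infty)$ and $K$ absorbs $(k,n,\omega)$, then*
$$\omega(t)=O(t^2)\ \text{ as }t\downarrow0\qquad\text{and}\qquad n+k\le\iota(K).\tag{3}$$

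(iii) *Suppose that $\lambda\in B$ satisfies, for some $c\geq 1$,*
$$d(\kappa,\operatorname{lin}K_\lambda)^2\le c\,\lambda(\kappa)\qquad(\kappa\in K,\ \|\kappa\|\le1).\tag{4}$$
*If $\omega(t)=O(t^2)$ and $k\le m-\dim N_\lambda$, then a $(\lambda,N,\omega)$-tilt exists. Thus (3) implies absorption when every $\lambda\in B$ satisfies (4).*

(iv) *Every $\lambda\in B$ satisfies (4) for the cone $\mathbb R^m_+$, the Lorentz cone in $\mathbb R^m$ ($m\ge2$), and the cone of positive semidefinite real symmetric $q\times q$ matrices. For these cones $\iota(K)$ equals $0$, $m-2$ and $q-1$, respectively.*

*Proof.* (i) Inequality (2) is automatic. If $k\le m-2$, any injective linear map into $\ker\lambda\cap\ker\nu$ is a tilt. Conversely, the existence of a tilt forces $m\ge2$. Then $K$ has a nonzero boundary point, so $K_\lambda\ne\{0\}$ for some $\lambda$. For this $\lambda$ the range of a tilt is a proper subspace of $\ker\lambda$.

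(ii) Taking $\kappa=0$ in (2) gives $\omega(|u|)\le d(Ru,N_\lambda)^2$. Hence $\omega(t)=O(t^2)$ and $R(\mathbb R^k)\cap N_\lambda=\{0\}$. Since $e\notin\operatorname{lin}K_\lambda$, we may choose $N$ with $\dim N_\lambda=\min\{m,n+1+\dim K_\lambda\}$. It follows that $k+n+1+\dim K_\lambda\le m$ for every $\lambda$.

(iii) As $\ker\lambda+N_\lambda=Y$, there is an injective $R:\mathbb R^k\to\ker\lambda$ whose range meets $N_\lambda$, and therefore $K$, only at $0$. After scaling $R$ we have, for small $u$ and for $\kappa$ as in (2),
$$2c\,\omega(|u|)\le d(Ru,N_\lambda)^2\le 2d(Ru-\kappa,N_\lambda)^2+2c\,\lambda(\kappa).$$
This gives (2).

(iv) For $\mathbb R^m_+$, the face $K_\lambda$ consists of the vectors of $K$ that vanish on the support of $\lambda$, and (4) is immediate.

For $K=\{(x,t):|x|\le t\}$, either $K_\lambda=\{0\}$, in which case $\|\kappa\|\le c\lambda(\kappa)$, or $\lambda$ is a positive multiple of $t-x_1$ after a rotation. In the second case $K_\lambda$ is a ray and
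$$d(\kappa,\operatorname{lin}K_\lambda)^2\le\tfrac12(t-x_1)^2+(t-x_1)(t+x_1).$$

For the semidefinite cone write $\lambda=\operatorname{tr}(\Lambda\,\cdot)$, and split matrices into blocks along $\operatorname{range}\Lambda\oplus\ker\Lambda$. Then $\operatorname{lin}K_\lambda$ consists of the symmetric matrices supported on the $(2,2)$ block. Its largest possible dimension is $q(q-1)/2$. In the Frobenius norm,
$$\|\kappa_{11}\|\le\operatorname{tr}\kappa_{11}\le c'\lambda(\kappa),\qquad \|\kappa_{12}\|^2\le\operatorname{tr}\kappa_{11}\operatorname{tr}\kappa_{22},$$
which proves (4). $\square$

The last estimate is the familiar square-root error bound for semidefinite faces; see Sturm [14].

## 2. Nonconvex Perturbation Mappings and Representation of Their Conjugates

For $L\in\mathcal L(X,Y)$ put
$$\Psi_L(z)=\bigcup_{x\in X}[\Phi(x,z)-Lx],\qquad G_L=\{(z,w):w\in\Psi_L(z)\},\qquad U_L=\Psi_L(0)+\operatorname{int}K.$$
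We call $T\in\mathcal L(Z,Y)$ a *multiplier for $(L,y)$* if
$$y+Tz-w\notin\operatorname{int}K\qquad\text{for all }(z,w)\in G_L.$$
By [4, Proposition 4], this is equivalent to $(L,-y)\in\operatorname{epi}_K\Phi^*(\cdot,T)$. Likewise, $y\notin U_L$ is equivalent to $(L,-y)\in\operatorname{epi}_K\Phi(\cdot,0)^*$.

The mapping $\Phi-L$ is $K$-convexlike-convex precisely when $G_L+(\{0\}\times K)$ is convex. Theorems 1 and 3 of [4] assume this only for $L=0$, but their proofs use it for every $L$. The difference matters.

**Example 1.** Let $X=Y=Z=\mathbb R$ and $K=\mathbb R_+$. Put $\Phi(x,z)=\{0\}$ if $|x|\le|z|$, and $\Phi(x,z)=\emptyset$ otherwise. Then $\Phi$ is convexlike-convex and (CQ) holds with $\hat x=0$. For $Lx=x$ the primal value is $0$, whereas $\inf_z(-|z|-Tz)=-\infty$ for every $T$.

We therefore read the hypothesis of [4] as holding for all $L$. That hypothesis is covered by the case $k=0$ of the next definition.

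**Definition 2.** Let $k\ge1$. The mapping $\Phi$ is *of type $(k,n,\omega)$* if for every $L$ there are $Q\in\mathcal L(Z,\mathbb R^k)$, a subspace $N\ni e$ with $\dim N\le n+1$, a bounded set $Z_1\subset Z$ and constants $\alpha,\beta,\delta,M>0$ with the following two properties.

(A1) If $(z_i,w_i)\in G_L$ and $|Qz_i|\le\delta$ for $i=1,2$, and $t\in(0,1)$, then
$$tw_1+(1-t)w_2+t(1-t)\big[\beta\,\omega(|Qz_1|+|Qz_2|)-\alpha\,d(w_1-w_2,N)^2\big]e$$
belongs to $\operatorname{cl}\big(\Psi_L(tz_1+(1-t)z_2)+K\big)$.

(A2) If $(z,w)\in G_L$, then $z\in(1+|Qz|)Z_1$ and $w+M(1+|Qz|)e\in K$.

For $k=0$ the space $Y$ and the cone $K$ are unrestricted. In this case we require only (A1), with $Q=0$ and with the square bracket replaced by $0$.

The error term in (A1) is modelled on Rolewicz's strong paraconvexity [13]. The term containing $\alpha$ expresses strong convexity of the values modulo $N$. It disappears for $N=Y$, which is allowed when $n\ge m-1$.

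The condition (CQ) will be replaced by a vector form of Gale's bounded steepness [5].

**Definition 3.** The mapping $\Phi$ is *calm* if, for every $L$ and every $y\in\operatorname{bd}U_L$, there is a continuous seminorm $p$ on $Z$ such that
$$y-p(z)e\notin\Psi_L(z)+\operatorname{int}K\qquad\text{for all }z\text{ near }0.$$

Let $Z_0$ be the linear hull of $\{z:\Psi_0(z)\ne\emptyset\}$. The set-valued version of the condition $(C_1)$ of [3] reads:

> $(C_1)$ For every $L$ there is $y_L\in Y$ with $y_L\in\Psi_L(z)+K$ for all $z\in Z_0$ near $0$.

It follows from (CQ) by taking $y_L=\hat y-L\hat x$.

**Lemma 1.** *Assume (A1) for every $L$, possibly without the term containing $\alpha$.*

(i) *If $(C_1)$ holds, then $\Phi$ is calm.*

(ii) *If $\Phi$ is calm and $y\in\operatorname{bd}U_L$, then there are $\lambda\in B$ and $\mu\in Z^*$ with*
$$\lambda(w-y)-\mu(z)\ge-\beta\,\omega(|Qz|)\qquad\big((z,w)\in G_L,\ |Qz|\le\delta\big).\tag{5}$$

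*Proof.* Fix $L$ and $y\in\operatorname{bd}U_L$. Using the scalarization of [7], define
$$\theta(z,v)=\inf\{s\in\mathbb R:y+v+se\in\Psi_L(z)+K\}.$$
Then $\theta(0,se)=-s$ for all $s\in\mathbb R$, $\theta(0,\kappa)\le0$ for $\kappa\in K$, and $\theta(z,v)\ge\theta(z,0)-\|v\|_e$. Calmness at $(L,y)$ says that $\theta(z,0)\ge-p(z)$ near $0$.

If $a_i=(z_i,v_i)$, $|Qz_i|\le\delta$ and $\theta(a_i)<s_i\in\mathbb R$, then (A1) gives
$$\theta(ta_1+(1-t)a_2)\le ts_1+(1-t)s_2+t(1-t)\beta\,\omega(|Qz_1|+|Qz_2|).\tag{6}$$

(i) Choose $c>0$ and an absolutely convex neighborhood $V$ of $0$ such that $|Qz|\le\delta$ on $V$ and $\theta(z,0)<c$ on $V\cap Z_0$. Let $p$ be the gauge of $V$.

Take $z\in Z_0$ and $\tau$ with $p(z)<\tau\le1$. Apply (6) with $a_1=(z,0)$, $a_2=(-z/\tau,0)$ and $t=1/(1+\tau)$. The left side is $0$, so $\theta(z,0)\ge-\tau(c+\beta\omega(2\delta))$. Letting $\tau\downarrow p(z)$ gives the required bound. Outside $Z_0$ we have $\theta(z,0)=+\infty$.

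(ii) Put $P(z,v)=p(z)+\|v\|_e$ and $h(a)=\limsup_{\tau\downarrow0}\theta(\tau a)/\tau$. Then $h\ge-P$, $h(0)=0$, and $h$ is positively homogeneous. Applying (6) to $2\tau a_1$ and $2\tau a_2$ with $t=1/2$, and using $\omega(\tau)=o(\tau)$, shows that $h$ is subadditive. Applying (6) with $a_2=0$ gives
$$h(z,v)\le\theta(z,v)+\beta\,\omega(|Qz|)\qquad(|Qz|\le\delta).\tag{7}$$

The function $a\mapsto\inf_b[h(b)+P(a-b)]$ is sublinear, lies between $-P$ and $P$, and is at most $h$. By the Hahn–Banach theorem it has a linear minorant, which is continuous. Write this minorant as $\mu(z)-\lambda(v)$.

Evaluating (7) at $(0,\kappa)$ for $\kappa\in K$, and at $(0,\pm e)$, gives $\lambda\in B$. For $(z,w)\in G_L$ we have $\theta(z,w-y)\le0$, so (7) yields (5). $\square$

When $k\geq1$, inequality (5) is only local and contains an error. The next lemma removes both defects by changing the multiplier.

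**Lemma 2.** *Let $k\ge1$, $G\subset Z\times Y$, $y\in Y$, $\mu\in Z^*$, $Q\in\mathcal L(Z,\mathbb R^k)$, and let $R$ be a $(\lambda,N,\omega)$-tilt. Suppose that there are $a,b,\delta,M>0$ such that every $(z,w)\in G$ satisfies*
$$w-y-\mu(z)e+M(1+|Qz|)e\in K,\tag{8}$$
$$\lambda(w-y)-\mu(z)\ge a\,d(w-y,N_\lambda)^2-b\,\omega(|Qz|)\quad\text{if }|Qz|\le\delta.\tag{9}$$
*Then, for all large $r$, the operator*
$$Tz=\mu(z)e+rRQz$$
*satisfies $y+Tz-w\notin\operatorname{int}K$ for every $(z,w)\in G$.*

*Proof.* Suppose that $\kappa:=y+Tz-w\in\operatorname{int}K$ for some $(z,w)\in G$. With $u=Qz$ we have
$$rRu-\kappa=w-y-\mu(z)e.\tag{10}$$

*Step 1. Bounds independent of $r$, $z$ and $w$.* By (8) and (10),
$$rRu+M(1+|u|)e\in\kappa+K\subset K.\tag{11}$$
The number $c=\min_{|v|=1}d(Rv,K)$ is positive, and (11) gives $cr|u|\le M(1+|u|)\|e\|$.

Put $M_1=2M\|e\|/c$. For $r\ge M_1$ we obtain $r|u|\le M_1$, and in particular $|u|\le1$. Applying $\nu$ to (11) now gives
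$$\|\kappa\|\le\nu(\kappa)\le M_2:=\|\nu\|\,\|R\|M_1+2M\nu(e).$$

*Step 2. Contradiction for large $r$.* Suppose that
$$r\ge\max\{M_1,M_2\},\qquad M_1/r\le\min\{\delta,\delta_0\},\qquad r>b,\qquad ar^2\ge b.$$
Put $\Delta=d(rRu-\kappa,N_\lambda)$. Since $\lambda\circ R=0$ and $e\in N_\lambda$, relations (9) and (10) give
$$\lambda(\kappa)+a\Delta^2\le b\,\omega(|u|).$$
On the other hand, (2) applied to $u$ and $\kappa/r$ gives
$$b\,\omega(|u|)\le\frac br\lambda(\kappa)+\frac b{r^2}\Delta^2<\lambda(\kappa)+a\Delta^2,$$
because $\lambda(\kappa)>0$. This is a contradiction. $\square$

**Theorem 1.** *Assume that $\Phi$ is of type $(k,n,\omega)$ and that $K$ absorbs $(k,n,\omega)$. Then*
$$\operatorname{epi}_K\Phi(\cdot,0)^*=\bigcup_{T\in\mathcal L(Z,Y)}\operatorname{epi}_K\Phi^*(\cdot,T)\tag{12}$$
*holds if and only if $\Phi$ is calm.*

*Proof.* The inclusion $\supset$ always holds, as one sees by taking $z=0$. So (12) says that $(L,y)$ has a multiplier whenever $y\notin U_L$.

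*Necessity.* Let $y\in\operatorname{bd}U_L$, let $T$ be a multiplier for $(L,y)$, and put $p(z)=\|Tz\|_e$. Since $Tz+p(z)e\in K$, we have $y-p(z)e\notin\Psi_L(z)+\operatorname{int}K$ for all $z$.

*Sufficiency.* Let $y\notin U_L$.

*Step 1. Reduction to the boundary.* The ray $y+\mathbb R_+e$ enters $U_L$, so it meets $\operatorname{bd}U_L$. A multiplier at a point of this ray is also a multiplier at $y$. We may therefore assume $y\in\operatorname{bd}U_L$.

Take $\lambda$ and $\mu$ from Lemma 1. If $k=0$, then (5) shows that $T=\mu(\cdot)e$ is a multiplier. From now on let $k\ge1$.

*Step 2. Decomposition of $y$.* Write $y+e/j=w_j+\kappa_j$ with $w_j\in\Psi_L(0)$ and $\kappa_j\in K$. By (A2),
$$\|\kappa_j\|\le\nu(\kappa_j)\le\nu(y)+(M+1)\nu(e).$$
Along a subsequence, $\kappa_j\to\bar\kappa\in K$ and $w_j\to y-\bar\kappa$. Inequality (5) at $z=0$ gives $\lambda(\bar\kappa)\le0$, so $\bar\kappa\in K_\lambda$.

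*Step 3. Proof of (9).* Let $(z,w)\in G_L$ with $|Qz|\le\delta$. Apply (A1) to $(z,w)$ and $(0,w_j)$ with $t=1/2$. Inequality (5) extends to $\operatorname{cl}(\Psi_L(z/2)+K)$, so it applies to the resulting point. In the limit,
$$\tfrac12\big[\lambda(w-y)-\mu(z)\big]+\tfrac14\big[\beta\omega(|Qz|)-\alpha\,d(w-y+\bar\kappa,N)^2\big]\ge-\beta\,\omega(|Qz|/2).$$
We have $\omega(s/2)\le\omega(s)/2$ and $d(w-y+\bar\kappa,N)\ge d(w-y,N_\lambda)$. Hence (9) holds with $a=\alpha/2$ and $b=3\beta/2$.

*Step 4. Conclusion.* Since $\mu$ is bounded on $Z_1$, condition (A2) gives (8) with a larger $M$. A $(\lambda,N,\omega)$-tilt exists by assumption, so Lemma 2 provides a multiplier. $\square$

## 3. Duality for Set-Valued Problems with Nonconvex Perturbation Mappings

We now pass from the representation (12) to the pairs $(P^L)$–$(D^L)$.

**Theorem 2 (Stable strong duality).** *Assume that $\Phi$ is of type $(k,n,\omega)$ and that $K$ absorbs $(k,n,\omega)$. Then stable strong duality holds if and only if $\Phi$ is calm. In particular, it holds under (CQ) or $(C_1)$.*

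*Proof.* We show that, for any $\Phi$ and $L$,
$$\text{strong duality holds for }(P^L)\text{–}(D^L)\iff\text{every }y\in\operatorname{bd}U_L\text{ has a multiplier}.\tag{13}$$
Put $U_{L,T}=\{w-Tz:(z,w)\in G_L\}+\operatorname{int}K$, which contains $U_L$. An operator $T$ is a multiplier for $(L,y)$ exactly when $y\notin U_{L,T}$. By (1), $-\Phi^*(L,T)$ equals $\operatorname{bd}U_{L,T}$, or $\{-\infty_Y\}$ if $U_{L,T}=Y$.

If $U_L=Y$, all values equal $\{-\infty_Y\}$ and both sides of (13) are true. Otherwise the primal value is $\operatorname{bd}U_L$. Strong duality then places each of its points in some $\operatorname{bd}U_{L,T}$, and this $T$ is a multiplier.

Conversely, suppose that the multipliers exist, and put $W=\bigcup_T\operatorname{bd}U_{L,T}$. Then $\operatorname{bd}U_L\subset W\subset Y\setminus U_L$. Every point outside $\operatorname{cl}U_L$ has the form $y-te$ with $y\in\operatorname{bd}U_L$ and $t>0$. Also $\operatorname{cl}U_L+\operatorname{int}K= U_L$. Therefore $W-\operatorname{int}K=Y\setminus\operatorname{cl}U_L$. The boundary of this set is $\operatorname{bd}U_L$, so $\operatorname{WSup}W=\operatorname{bd}U_L\subset W$. This proves (13).

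By Step 1 of the preceding proof, the right side of (13) holds for all $L$ exactly when (12) holds. Theorem 1 and Lemma 1(i) complete the proof. $\square$

**Remark 1.** For $k=0$, Theorem 2 contains [4, Theorem 3], read as explained after Example 1, and Theorem 1 contains the representation (20) in [3, Theorem 3.1]. Their regularity conditions are replaced by a necessary and sufficient one. That case uses only classical tools. The main new content is the case $k\ge1$, together with the following converse.

**Theorem 3 (Sharpness).** *Let $k\ge1$ and suppose that $K$ does not absorb $(k,n,\omega)$. Then there is a compact-valued $\Phi$ of type $(k,n,\omega)$, with $X=\{0\}$ and $Z=\mathbb R^k$, which satisfies (CQ) and for which strong duality fails.*

*Proof.* Take $\lambda\in B$ and $N\ni e$, with $\dim N\le n+1$, for which no tilt exists. Put $\rho(s)=\omega(s/2)$ for $0\le s\le1$ and $\rho(s)=1$ for $s>1$. Define
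$$\Phi(0,z)=\big\{v+\big(d(v,N)^2-\rho(|z|)\big)e:\ v\in\ker\lambda,\ \|v\|\le1\big\}.$$

*Step 1. The hypotheses hold.* Since $0\in\Phi(0,z)+K$ for all $z$, (CQ) holds. Take $Q=\mathrm{id}$ and $\delta=1$. The values are uniformly bounded, so (A2) holds.

Let $|z_1|,|z_2|\le1$, and put $s=|z_1|+|z_2|$ and $z_t=tz_1+(1-t)z_2$. If $s>0$, convexity shows that $\omega(\cdot/2)$ is Lipschitz on $[0,s]$ with constant $\omega(s)/s$. Hence
$$t\rho(|z_1|)+(1-t)\rho(|z_2|)-\rho(|z_t|)\le2t(1-t)\,\omega(s).$$
Moreover, $d(\cdot,N)^2$ is a quadratic form that is invariant under translation by multiples of $e$. Thus (A1) holds with $\alpha=1$ and $\beta=2$.

Choose $y$ in the relative interior of $K_\lambda$. Then $y\in\Phi(0,0)+K$, $\lambda(y)=0$, and $\lambda\ge0$ on $\Phi(0,0)$. So $y\in\operatorname{bd}U_0$. We assume that $(0,y)$ has a multiplier $T$ and construct a tilt. By (13), this contradiction will prove the theorem. Write $\pi(w)=w-\lambda(w)e$.

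*Step 2. The range of $T$.* Suppose that $\lambda(Tz)>0$ for some $z$. Taking $v=s\pi(Tz)$ shows that $y+sTz\in\Phi(0,sz)+\operatorname{int}K$ for small $s>0$, which is impossible. Hence $\lambda\circ T=0$.

Suppose next that $Tz\in K$ for some $z\ne0$. After scaling, $|z|>1$. Then $-e\in\Phi(0,z)$ and $y+Tz+e\in\operatorname{int}K$, again impossible. So $T$ is injective and its range meets $K$ only at $0$.

*Step 3. Proof of (2).* Every $x\in Y$ with $\|x\|\le2$ can be written as $x=a+b+c$, where $a\in N$, $b\in\operatorname{lin}K_\lambda$ and $c\perp N_\lambda$ depend linearly on $x$. Fix $\sigma\in(0,1]$ so small that $y+\sigma b\in K$ and $\|\sigma\pi(a+c)\|\le1$ for all such $x$. Set $R=2T/\sigma$.

Let $\kappa\in K$ with $\|\kappa\|\le1$, and let $|u|\le1/2$ with $\|Ru\|\le1$. Decompose $Ru-\kappa=a+b+c$ and put $v=\sigma\pi(a+c)$. Then $\lambda(a+c)=-\lambda(\kappa)$ and $d(v,N)\le\sigma\|c\|$. Consequently,
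$$y+T(2u)=\Big[v+\big(d(v,N)^2-\omega(|u|)\big)e\Big]+\big[y+\sigma b+\sigma\kappa\big]+\big[\omega(|u|)-\sigma\lambda(\kappa)-d(v,N)^2\big]e.$$
The first bracket lies in $\Phi(0,2u)$ and the second lies in $K$. As $T$ is a multiplier, the third is nonpositive. Therefore
$$\omega(|u|)\le\lambda(\kappa)+\|c\|^2=\lambda(\kappa)+d(Ru-\kappa,N_\lambda)^2 .$$
So $R$ is a tilt, contrary to the choice of $\lambda$ and $N$. $\square$

The next two results need no strong convexity. The first applies to every pointed cone, including $\mathbb R^m_+$.

**Corollary 1 (Local convexity suffices).** *Let $Z=\mathbb R^k$ with $1\le k\le m-2$. Suppose that for every $L$ there are a ball $V$ about $0$ and $M>0$ such that*

- *$\Phi-L$ is $K$-convexlike-convex on $X\times V$, and*
- *$\Psi_L(z)\subset-M(1+|z|)e+K$ for all $z\in Z$.*

*Then stable strong duality is equivalent to calmness, and it holds under (CQ). For every pointed $K$, the statement fails for each $k\ge1$ with $k>m-2$.*

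*Proof.* The mapping $\Phi$ is of type $(k,m-1,0)$, with $N=Y$ and $Q=\mathrm{id}$. Apply Proposition 1(i) and Theorem 2. For $\omega=0$, the mapping constructed in Theorem 3 satisfies both listed assumptions, which gives the last assertion. $\square$

**Example 2.** Let $X=Z=\mathbb R$. Put $\Phi(x,z)=\{-xe\}$ if $x\in[-1,3]$ and $\min\{x,1\}+z\le0$, and $\Phi(x,z)=\emptyset$ otherwise. For $|z|\le1/2$ the constraint is $x\le-z$, and (CQ) holds with $\hat x=-1$. By Corollary 1, stable strong duality holds for every pointed $K$ with $m\ge3$.

Yet for $L=0$, scalarizing by any $\lambda\in B$ gives the primal value $0$ and the dual value $\max_{\mu\ge0}\min\{1-\mu,\mu-3\}=-1$. So the conclusion cannot be obtained from duality for the linear scalarizations.

**Corollary 2 (Smooth data).** *Let $X=\mathbb R^n$ and $Z=\mathbb R^k$ with $k\ge1$, and let $\Omega\subset X\times Z$ be compact and convex. Let $f$ be a $C^1$ map from a neighborhood of $\Omega$ into $Y$ such that $f(x,z)+\beta|z|^2e$ is $K$-convex on $\Omega$ for some $\beta>0$. Put $\Phi=\{f\}$ on $\Omega$ and $\Phi=\emptyset$ elsewhere.*

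*If $K$ absorbs $(k,n,t^2)$, then stable strong duality is equivalent to calmness, and it holds under (CQ).*

*Proof.* The necessity of calmness, proved in Theorem 1, used no assumption on $\Phi$. For the rest, note that (A1) holds with $N=Y$, $Q=\mathrm{id}$, $\omega(t)=t^2$ and every $\delta$. In particular, (CQ) implies calmness.

Let $\Phi$ be calm, let $y\in\operatorname{bd}U_L$, and put $f_L(x,z)=f(x,z)-Lx$. Lemma 1, with $\delta$ large, gives
$$\lambda(f_L(x,z)-y)-\mu(z)+\beta|z|^2\ge0\quad\text{on }\Omega .$$
By compactness, $y=f_L(\bar x,0)+\bar\kappa$ with $(\bar x,0)\in\Omega$ and $\bar\kappa\in K$. The inequality forces $\bar\kappa\in K_\lambda$, so its left side is minimal at $(\bar x,0)$. With $A=f_L'(\bar x,0)$, this gives $\lambda(A(x-\bar x,z))\ge\mu(z)$ on $\Omega$.

Let $G$ be the bounded set of pairs $(z,w')$ with
$$w'=f_L(\bar x,0)+A(x-\bar x,z)-\beta|z|^2e,\qquad(x,z)\in\Omega .$$
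For $N=A(X\times\{0\})+\mathbb Re$ we have $d(w'-y,N_\lambda)\le\|A\||z|$. Thus $G$ satisfies (8), and it satisfies (9) with $a=1$ and $b=\beta+\|A\|^2$.

By $K$-convexity, $f_L(x,z)\in w'+K$. The operator given by Lemma 2 is therefore a multiplier for $(L,y)$, and (13) applies. $\square$

## 4. Duality for Cone-Constrained Problems with Nonconvex Constraints

Consider
$$(CSP)\quad\operatorname{WInf}\bigcup\{F(x):x\in C,\ g(x)\in-\mathbb R^k_+\},$$
where $k\ge1$, the set $C\subset\mathbb R^\ell$ is compact and convex, and $g:\mathbb R^\ell\to\mathbb R^k$ is of class $C^2$.

The Lagrange perturbation mapping is $\Phi(x,z)=F(x)$ if $x\in C$ and $g(x)+z\le0$, and $\Phi(x,z)=\emptyset$ otherwise. It leads to the Lagrange dual of [4],
$$(CSD^1)\quad\operatorname{WSup}_T\ \operatorname{WInf}_{(x,s)\in C\times\mathbb R^k_+}\,[F(x)+T(g(x)+s)].$$
Here one may restrict $T$ by $T(\mathbb R^k_+)\cap(-\operatorname{int}K)=\emptyset$, since other operators give $-\infty_Y$. We make two assumptions.

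(B1) The set $\Gamma=\{x\in\mathbb R^\ell:g(x)\le0\}$ is convex. There is $\hat x\in C$ with $g_j(\hat x)<0$ for all $j$. Moreover, $\nabla g_j(x)\ne0$ whenever $x\in\Gamma$ and $g_j(x)=0$.

(B2) The mapping $F:C\rightrightarrows Y$ has nonempty values and compact graph. For some $\alpha>0$, all $w_i\in F(x_i)$ and all $t\in(0,1)$,
$$tw_1+(1-t)w_2-\alpha t(1-t)\big(|x_1-x_2|^2+d(w_1-w_2,\mathbb Re)^2\big)e\in F(tx_1+(1-t)x_2)+K.$$

Condition (B1) is the setting of Lasserre [11], and the functions $g_j$ need not be convex. Condition (B2) holds, for instance, for $F=f+E$, where $f$ is Lipschitz, $f-\alpha_0|\cdot|^2e$ is $K$-convex for some $\alpha_0>0$, and $E$ is a point or a closed Euclidean ball.

**Lemma 3.** *Assume (B1), and let $\zeta$ belong to the normal cone of $\Gamma$ at $\bar x\in\Gamma$. Then there is $\mu\in\mathbb R^k_+$ with the following property. For every $\varepsilon>0$ there are $b,\delta>0$ such that*
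$$\langle\zeta,x-\bar x\rangle+\langle\mu,z\rangle\le\varepsilon|x-\bar x|^2+b|z|^2\tag{14}$$
*whenever $x\in C$, $|z|\le\delta$ and $g(x)+z\le0$.*

*Proof.* If $x\in\Gamma$ and $g_j(x)=0$, then $\nabla g_j(x)$ is normal to $\Gamma$ at $x$, because $\Gamma$ is convex. Since this gradient is nonzero and $\hat x\in\operatorname{int}\Gamma$,
$$\langle\nabla g_j(x),\hat x-x\rangle<0.\tag{15}$$
Put $a_j=\nabla g_j(\bar x)$. Let $J$ be the set of indices $j$ for which $g_j(\bar x)=0$ and $\nabla^2g_j(\bar x)$ is positive semidefinite on $a_j^\perp$.

*Step 1. We have $\zeta=\sum_{j\in J}\mu_ja_j$ with $\mu_j\ge0$.* Otherwise the Farkas lemma gives $h$ with $\langle\zeta,h\rangle>0$ and $\langle a_j,h\rangle\le0$ for $j\in J$. Adding a small positive multiple of $h_0=\hat x-\bar x$, we may assume that $\langle a_j,h\rangle<0$ for $j\in J$.

For $\tau\in(0,1)$ we have $\bar x+\tau h\notin\Gamma$ and $\bar x+\tau h_0\in\operatorname{int}\Gamma$. So $\bar x+\tau h_\tau\in\operatorname{bd}\Gamma$ for some $h_\tau\in[h_0,h]$.

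The finitely many closed sets $\{g_j=0\}\cap\operatorname{bd}\Gamma$ cover $\operatorname{bd}\Gamma$. Their interiors relative to $\operatorname{bd}\Gamma$ therefore have a dense union. Choose $x_\tau$ in one of these interiors, within distance $\tau^2$ of $\bar x+\tau h_\tau$. Along a sequence $\tau\downarrow0$, the corresponding index $j$ is constant and $h_\tau\to h_*\in[h_0,h]$. Then $g_j(\bar x)=0$ and $\langle a_j,h_*\rangle=0$. By (15) and the choice of $h$, this forces $j\notin J$.

On the other hand, for small $v\perp\nabla g_j(x_\tau)$ put
$$\psi(v)=\min\{s:x_\tau+v+s(\hat x-x_\tau)\in\Gamma\}.$$
The function $\psi$ is convex, $0\le\psi\le1$ and $\psi(0)=0$, so it is continuous at $0$. The point $x_\tau+v+\psi(v)(\hat x-x_\tau)$ lies in $\operatorname{bd}\Gamma$. Hence it is a zero of $g_j$ when $v$ is small.

By (15), $g_j$ decreases in the direction $\hat x-x_\tau$ near $x_\tau$. Thus $g_j(x_\tau+v)\ge0=g_j(x_\tau)$ for small $v$, and $\nabla^2g_j(x_\tau)$ is positive semidefinite on $\nabla g_j(x_\tau)^\perp$. Since $a_j\ne0$, passing to the limit gives $j\in J$, a contradiction.

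We set $\mu_j=0$ for $j\notin J$.

*Step 2. Points near $\bar x$.* Fix $j\in J$ and $\eta>0$, and write $h=x-\bar x$ and $s=\langle a_j,h\rangle$. By the definition of $J$, we have $\nabla^2g_j(\bar x)[h,h]\ge-c_0|s||h|$ for a constant $c_0$. Taylor's formula and Young's inequality then give $c>0$ with
$$g_j(x)\ge s-\eta|h|^2-cs^2\qquad\text{for small }h.$$
If $g_j(x)+z_j\le0$, the number $\sigma=s+z_j$ therefore satisfies $\sigma\le\eta|h|^2+2c\sigma^2+2cz_j^2$. For small $h$ and $z$ we have $|\sigma|\le1/(4c)$, and hence, whatever the sign of $\sigma$,
$$\langle a_j,h\rangle+z_j\le2\eta|h|^2+4cz_j^2 .$$
Multiply by $\mu_j$, sum over $J$, and take $\eta$ small. This gives (14) for $|x-\bar x|\le\rho$ and small $z$, with some $\rho>0$.

*Step 3. The remaining points.* Suppose that (14) fails along a sequence with $z\to0$, $x\in C$, $g(x)+z\le 0$ and $|x-\bar x|\ge\rho$. A cluster point $x'$ lies in $\Gamma$ and satisfies $\langle\zeta,x'-\bar x\rangle\ge\varepsilon\rho^2$. This contradicts the normality of $\zeta$. $\square$

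**Theorem 4.** *The following assertions hold.*

(i) *If $K$ absorbs $(k,0,t^2)$, then (B1) and (B2) imply stable strong duality for $(CSP)$–$(CSD^1)$.*

(ii) *If $k>\iota(K)$, then strong duality fails for some data satisfying (B1) and (B2).*

(iii) *Let $K=\mathbb R^m_+$, and assume (B1) and (B2). Let $y\in\operatorname{bd}U_L$ satisfy $\lambda(y)=\min\lambda(\Psi_L(0))$ for some $\lambda\in B$ with at least $k+1$ positive entries. Then $(L,y)$ has a multiplier.*

*In particular, (B1) and (B2) guarantee stable strong duality for the Lorentz cone exactly when $k\le m-2$, and for the $q\times q$ semidefinite cone exactly when $k\le q-1$.*

*Proof.* (i) and (iii). The mapping $F-L$ satisfies (B2) with another constant, so we may take $L=0$. The set $F(C\cap\Gamma)+K$ is closed and convex.

Let $y\in\operatorname{bd}U_0$. By separation there is $\lambda\in B$ with $\lambda(y)=\min\lambda(F(C\cap\Gamma))$. In case (iii) we take the given $\lambda$. Write $y=\bar w+\bar\kappa$, where $\bar w\in F(\bar x)$, $\bar x\in C\cap\Gamma$ and $\bar\kappa\in K_\lambda$.

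The function $\varphi(x)=\min\lambda(F(x))$, extended by $+\infty$ outside $C$, is convex and is minimized over $\Gamma$ at $\bar x$. Since $\hat x\in\operatorname{dom}\varphi\cap\operatorname{int}\Gamma$, the subdifferential sum rule gives a normal $\zeta$ to $\Gamma$ at $\bar x$ with $-\zeta\in\partial\varphi(\bar x)$.

For $w\in F(x)$, apply (B2) with $t=1/2$ and use the subgradient inequality at $(x+\bar x)/2$. This gives
$$\lambda(w-y)\ge-\langle\zeta,x-\bar x\rangle+\tfrac\alpha2\big(|x-\bar x|^2+d(w-\bar w,\mathbb Re)^2\big).$$
Lemma 3 with $\varepsilon=\alpha/2$ turns this into (9) for $G=G_0$, with $N=\mathbb Re$, $Q=\mathrm{id}$, $\omega(t)=t^2$ and $a=\alpha/2$. Condition (8) holds because $F(C)$ is bounded.

In case (i) a tilt exists by assumption. In case (iii) it exists by Proposition 1(iii), since $\dim N_\lambda\le m-k$. Lemma 2 gives a multiplier, and (13) completes the proof of (i).

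(ii) Take $C=[-1,1]^k$ and
$$g_j(x)=1-\exp(-x_j),\qquad F(x)=\{\varphi(x)e\},\qquad\varphi(x)=\sum_j\big(\tfrac14x_j^2-x_j\big).$$
Then (B1) and (B2) hold, and $U_0=\operatorname{int}K$. For small $z$, the point $x(z)$ with coordinates $-\log(1+z_j)$ satisfies $g(x(z))+z=0$ and
$$\varphi(x(z))=\sum_jz_j-\tfrac14|z|^2+o(|z|^2).$$

Choose $\lambda$ with $\dim K_\lambda$ maximal, and choose $y$ in the relative interior of $K_\lambda$. The subspace $\operatorname{lin}K_\lambda+\mathbb Re$ has codimension $\iota(K)<k$. So for every $T$ there is $z\ne0$ with
$$Tz-\Big(\sum_jz_j\Big)e=v+se,\qquad v\in\operatorname{lin}K_\lambda,\ s\in\mathbb R .$$
Replacing $z$ by $-z$ if necessary, we may assume $s\ge0$. For small $\tau>0$,
$$y+T(\tau z)-\varphi(x(\tau z))e=(y+\tau v)+\big(\tau s+\tfrac14\tau^2|z|^2+o(\tau^2)\big)e\in\operatorname{int}K .$$
Hence $(0,y)$ has no multiplier, and strong duality fails by (13).

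The final assertion follows from (i), (ii) and Proposition 1. $\square$

**Remark 2.** (a) Under (B1), Lasserre [11] showed that the Karush–Kuhn–Tucker conditions characterize the minimizers of a differentiable convex scalar objective. The case $m=1$ of Theorem 4(ii) shows that scalar strong Lagrange duality can nevertheless fail. Theorem 4(i) restores it for suitable ordering cones, without the convexlikeness of objective and constraints assumed in [4, Theorem 5(i)].

(b) For polyhedral cones $\iota(K)=0$. By Proposition 1(ii) and Theorem 3, no positive modulus can then be allowed in Theorem 2 when $k\ge1$. For $\mathbb R^m_+$, the nonconvex conclusions are those obtained from local convexity, such as Corollary 1, and the pointwise statement in Theorem 4(iii).

(c) The multipliers constructed here are not asserted to be positive operators. No claim is made about the loose dual problem of [3].
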